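# Collapse of Prompt-Set Expansion onto Decoding Boundaries: A Sharp Threshold for the Perturbation Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of prompts can be expanded by perturbing latent vectors with their own sample covariance and retaining a proposal only when its text is neither too close to nor too far from the text of its anchor. Zhang, He, Righter, and Zheng introduced this procedure and proved that a simplified version, with a fixed covariance, covers the latent space. We ask whether the similarity band, which is meant to create variety, can itself stop the original procedure from exploring. It can. Rejecting repeated texts forces every accepted move across a decoding boundary, and the covariance update then draws the candidates onto that boundary. When the covariance is multiplied by $\theta$, we identify a critical value $\theta^*\in(1.32,1.38)$ that does not depend on the anchor weights. For a hyperplane boundary, the variance across the boundary decays polynomially if $\theta<\theta^*$ and grows polynomially if $\theta>\theta^*$. For finite decoders on an interval, the same constant separates trapping between two texts from almost sure coverage. The original choice $\theta=1$ is below the threshold. We also show that, in a cube of any dimension, the original procedure can fail to cover under the similarity assumption that guarantees coverage for the simplified one.

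## 1 Introduction

The performance of a language model depends on its prompt, and evaluating prompts is costly. Prompt selection methods therefore often build a candidate set first and spend the evaluation budget afterwards. No allocation of that budget can recover a good prompt that is missing from the set.

Zhang et al. [15] build the candidate set in the latent space of a text autoencoder. Their search stage repeatedly picks a stored vector, called the anchor, with a preference for rarely used ones. It adds Gaussian noise whose covariance is the sample covariance of all stored vectors. The proposal is stored if the similarity between its decoded text and that of the anchor lies in a band $(r_1,r_2)$.

Their coverage result [15, Proposition 1], and the end-to-end consistency theorem built on it [15, Theorem 2], concern a simplified procedure with one moving point and a fixed covariance. The authors list this simplification as a limitation. One might expect it to be harmless, since the noise is as wide as the whole candidate set and the band forbids repetition.

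We study how the band interacts with the covariance update. Identical texts have cosine similarity one, so an accepted move must leave the region that decodes to the anchor's text. A Gaussian step conditioned to cross a boundary overshoots it by less than one standard deviation in mean square. Accepted points can thus be more concentrated than the perturbation that produced them, and they determine the next perturbation.

### 1.1 Introduction to the Method and Results

We analyze the search stage with its growing set of anchors, its selection counts, and its adaptive covariance. We add one parameter, a covariance multiplier $\theta$. The results are as follows.

1. For two texts separated by a hyperplane in $\mathbb R^d$, the candidates collapse onto the hyperplane when $\theta<\theta^*$, and their variance across it diverges when $\theta>\theta^*$ (Theorem 1). The constant $\theta^*$ comes from the leading eigenfunction of an integral operator. It is the same for all nonincreasing anchor weights.

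2. For a decoder with finitely many cells on an interval, in which neighboring texts pass the band, coverage holds almost surely when $\theta>\theta^*$. When $\theta<\theta^*$, every initial set has a positive probability of generating only two texts forever (Theorem 2).

3. In every dimension, there is a similarity function on $[-1,1]^d$ that satisfies the assumption of [15] and for which the original procedure fails to cover with positive probability (Theorem 3).

The main difficulty is feedback. A shrinking covariance leaves old anchors farther from the boundary, in units of the current perturbation, and this shrinks the overshoots further. We show that the feedback is too weak to change the sign of the long-run drift. The proof combines a spectral gap with the fact that anchor selection favors recent points on average.

### 1.2 Literature Review

Self-tuned covariances are used in the Adaptive Metropolis algorithm [5]. Vihola [14] asks whether its covariance can collapse without regularization. He excludes collapse in dimension one for uniformly continuous log-densities, and for a variant with a fixed proposal component. In evolution strategies, Chotard et al. [4] analyze resampling against a linear constraint, and Hamano et al. [6] address stagnation caused by discretization. In our setting the accepted region changes sides with the anchor, and every accepted point remains available as an anchor.

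The closest collapse result we know is by Qiao et al. [13]. They obtain power-law variance decay when a Gaussian model is refitted to accumulated samples that were selected for proximity to a target, although accumulation without selection is stable [9]. The filter considered here has no target. It is symmetric and demands change, and collapse occurs only below a critical scale.

Hilbert [7] proves convergence of recursive sampling from a kernel density estimate with prescribed bandwidths. Urn schemes that converge to quasi-stationary distributions are studied in [3, 10] for a fixed replacement rule. Here the kernel is rescaled by the population and may degenerate, so those results do not apply. The operator defining $\theta^*$ describes a Gaussian sequence conditioned to alternate in sign, a problem known as alternating persistence [11].

## 2 Problem Description

Let $\mathcal X\subseteq\mathbb R^d$ be the latent space, and let $\mathcal A\subseteq\mathcal X^2$ be the symmetric Borel set of pairs that pass the similarity band. Fix $\theta>0$ and a nonincreasing weight function $w:\{0,1,\ldots\}\to(0,1]$ with $w(0)=1$.

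The procedure starts from vectors $X_1,\ldots,X_{n_0}$ with selection counts $k_i=0$. When $n$ vectors are stored, let $\Sigma_n$ be their sample covariance, with divisor $n$. A proposal consists of three steps.

1. Select an anchor $X_i$ with probability proportional to $w(k_i)$, and increase $k_i$ by one.
2. Draw $Y\sim\mathcal N(X_i,\theta\Sigma_n)$.
3. If $(X_i,Y)\in\mathcal A$, store $X_{n+1}=Y$ with count zero. Otherwise discard $Y$.

The search stage of [15] is the case $\mathcal X=[-1,1]^d$, $\theta=1$, and $w(k)=e^{-k}$.

The procedure never leaves the affine hull of its initial vectors. To remove this elementary obstruction to coverage, we assume throughout that they affinely span $\mathbb R^d$. We write $Z$ for a standard normal variable, $\varphi$ for its density, and $\bar\Phi(x)=\mathbb P(Z>x)$.

## 3 Single Decoding Boundary

### 3.1 Critical Multiplier

Suppose that an anchor lies at distance $u$ from a boundary and the perturbation has unit variance. The proposal lands at distance $v$ on the other side with density $\varphi(u+v)$. We therefore consider

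$$
(Kf)(v)=\int_0^\infty\varphi(u+v)f(u)\,du
$$

on $L^2(0,\infty)$. This operator is self-adjoint and Hilbert–Schmidt, with a positive kernel. By Jentzsch's theorem, its spectral radius is a simple eigenvalue with a positive eigenfunction $h$. The eigenvalue equation shows that $h/\varphi$ is bounded, so we can normalize $h$ to be a probability density. Define

$$
G=\int_0^\infty v^2h(v)\,dv,\qquad \theta^*=1/G .
$$

**Proposition 1.** *We have*

$$
0.726<2-\frac4\pi\leqslant G\leqslant 3-\frac1{\pi/4-\arcsin(1/3)}<0.756 .
$$

*In particular, $1.32<\theta^*<1.38$.*

The proof is in Appendix A.1.

### 3.2 Collapse & Growth

For $0<\theta<3/2$, set

$$
\kappa(\theta)=(\theta G-1)\,\frac{3-2\theta}{3-\theta}.
$$

**Theorem 1.** *Let $\mathcal X=\mathbb R^d$, and let $\mathcal A$ consist of the pairs on opposite sides of a hyperplane $H$ that contains no initial vector. Let $s_n^2$ be the sample variance of the signed distances from $X_1,\ldots,X_n$ to $H$. The following statements hold almost surely.*

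*(a) If $\theta<\theta^*$, then $\operatorname{dist}(X_n,H)\to0$ and*

$$
\limsup_{n\to\infty}\frac{\log s_n^2}{\log n}\leqslant\kappa(\theta)<0 .
$$

*(b) If $\theta>\theta^*$, then*

$$
\liminf_{n\to\infty}\frac{\log s_n^2}{\log n}\geqslant\kappa(\min\{\theta,1.4\})>0 .
$$

For $\theta=1$, Theorem 1 gives $s_n^2\leqslant n^{-0.12}$ eventually. A stronger preference for unused anchors cannot prevent this. The proof is in Appendices A.2 and A.3.

## 4 Bounded Latent Space

### 4.1 Finite Decoders

We next consider a decoder that has other texts to discover.

**Assumption 1.**

1. The space $\mathcal X=[-1,1]$ is partitioned into $m\geqslant2$ intervals of positive length, called cells, which decode to distinct texts. The common endpoints of consecutive cells are called boundary points. No initial vector is a boundary point.
2. Pairs in the same cell fail the band, and pairs in consecutive cells pass it. Each remaining pair of cells either passes or fails, arbitrarily.

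**Theorem 2.** *Suppose that Assumption 1 holds.*

*(a) Let $\theta<\theta^*$, and let $b$ be a boundary point of a cell that contains an initial vector. With positive probability, every new candidate lies in one of the two cells meeting at $b$, and $X_n\to b$.*

*(b) Let $\theta>\theta^*$. Then $\{X_n\}$ is dense in $[-1,1]$ almost surely.*

Thus multiplying the covariance by $1.38$ guarantees coverage for all these decoders, whereas multiplying it by $1.32$ guarantees coverage for none. The proof is in Appendix A.4.

### 4.2 Continuous Similarity in Any Dimension

In [15, Assumption 1], the band is $\mathcal A=\{r_1<F<r_2\}$ for a symmetric, separately continuous $F$, and every shell $\{x':(x,x')\in\mathcal A\}$ is nonempty. Under these conditions, the points visited by the simplified procedure are almost surely dense.

**Theorem 3.** *Let $d\geqslant1$, $\mathcal X=[-1,1]^d$, and $\theta=1$. There is a symmetric Lipschitz function $F\leqslant1$ on $\mathcal X^2$, with $F(x,x)=1$, such that the band $\{0<F<1\}$ has nonempty shells and the following property. For every $w$ and every affinely spanning initial set in $(-1,1)^d$, the first coordinate of $X_n$ converges to zero with positive probability.*

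On this event, some ball with rational center and radius is never visited. Hence a fixed ball is missed with positive probability. For a nonzero continuous score $v\geqslant0$ supported in that ball, every candidate then has score zero. The end-to-end consistency theorem of [15] therefore cannot be extended to the original search stage under the same conditions on similarity and score. The proof of Theorem 3 is in Appendix A.5.

## 5 Conclusion

A band that rejects repeated texts can make decoding boundaries attract a self-tuned search. For hyperplane boundaries and finite decoders on an interval, we have identified the critical covariance multiplier at which this attraction disappears.

We close with the limitations. The case $\theta=\theta^*$ is not covered. The similarity function in Theorem 3 is constructed for the proof, and we do not determine a threshold for general finite decoders in higher dimensions. The results are asymptotic, so they do not measure the effect for a trained autoencoder with a few hundred candidates.

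## A Proofs

The positive constants $c,C$ may change from line to line. We use standard martingale convergence theorems and strong laws [8].

Every procedure below accepts infinitely many proposals. Otherwise the stored set and covariance would eventually be fixed, each anchor would be selected infinitely often, and at least one anchor would have a fixed positive acceptance probability.

### A.1 Proof of Proposition 1 and Operator Estimates

Write $p\preceq p'$ when $p/p'$ is nonincreasing. For probability densities, this implies stochastic domination of $p$ by $p'$. The operator $K$ reverses this order. Indeed, $Kp(v)/Kp'(v)$ is the mean of $p/p'$ under the density proportional to $p'(u)\varphi(u+v)$, and that density decreases in the order $\preceq$ as $v$ increases.

Let $h_1=2\varphi$, and let $h_{k+1}$ be the normalization of $Kh_k$. The eigenvalue equation gives $h\preceq h_1$. Applying $K$ twice gives $h_2\preceq h\preceq h_3$.

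Let $U_1=Z_1$ and $U_j=Z_j-U_{j-1}$, with independent standard normal $Z_j$. Then $h_k$ is the density of $U_k$ given $O_k=\{U_1,\ldots,U_k>0\}$. Gaussian integration by parts gives

$$
\mathbb E[U_k^2;O_k]=k\,\mathbb P(O_k)+\sum_{j<k}\frac{(-1)^{k-j}j}{\sqrt{2\pi j}}\,
\mathbb E\big[U_k;\ U_l>0\text{ for }l\leqslant k,\ l\ne j\ \big|\ U_j=0\big].
$$

For $k=2$, the probability is $1/8$ and the sum is $-1/(2\pi)$. For $k=3$, the trivariate orthant formula gives the probability $(\pi/4-\arcsin(1/3))/(4\pi)$, and the sum is $(\sqrt2-1)/(4\pi)-\sqrt2/(4\pi)$. Dividing by $\mathbb P(O_k)$ proves Proposition 1. ∎

Define the overshoot densities $q_u(v)=\varphi(u+v)/\bar\Phi(u)$ for $u,v\geqslant0$. Every mixture $p$ of them satisfies $p\preceq2\varphi$. Also define

$$
F_0(v)=v^2-G,\qquad F_k=K^kF_0,\qquad \|F\|_*^2=\int_0^\infty xF'(x)^2\,dx .
$$

**Lemma 1.** *For $k\geqslant1$,*

$$
\|F_1\|_*\leqslant0.107,\qquad \|F_k\|_2\leqslant0.059\,(0.043)^{k-1},\qquad \|F_{k+1}\|_*\leqslant0.23\,\|F_k\|_2 .
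$$

*For every mixture $p$ of overshoot densities and every $r>0$,*

$$
\Big|\int_0^\infty p(u)\,[F_k(ru)-F_k(u)]\,du\Big|\leqslant\pi^{-1/2}\|F_k\|_*\,|\log r| . \tag{1}
$$

*Proof.* We have $F_1=(1-G+x^2)\bar\Phi-x\varphi$ and $F_1'=2x\bar\Phi-(2-G)\varphi$. Integration by parts yields

$$
\|F_1\|_*^2=\frac34-\frac2\pi-\Big(\frac12-\frac1\pi\Big)(2-G)+\frac{(2-G)^2}{4\pi},
$$

$$
\sqrt\pi\,\|F_1\|_2^2=\frac{\sqrt2-1}{2}(1-G)^2-\frac{2-\sqrt2}{6}(1-G)+\frac{3-2\sqrt2}{10}.
$$

Both expressions are convex in $G$. Evaluating them at $0.726$ and $0.756$ gives $\|F_1\|_*\leqslant0.107$ and $\|F_1\|_2\leqslant0.059$.

The squared eigenvalues of $K$ sum to $\int_0^\infty t\varphi(t)^2dt=1/(4\pi)$. The Rayleigh quotient of $e^{-3v^2/4}$ is $2\arccos(2/5)/(\pi\sqrt7)>0.2789$. On $h^\perp$, the norm of $K$ is therefore at most $(1/(4\pi)-0.2789^2)^{1/2}<0.043$. Since $F_1\perp h$, the second bound follows. The third follows from Cauchy–Schwarz and

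$$
\int_0^\infty\!\!\int_0^\infty x(x+v)^2\varphi(x+v)^2\,dv\,dx=\frac3{32\sqrt\pi}<0.23^2 .
$$

For (1), let $D=\bar\Phi^2$. Then

$$
\int_0^\infty v\,q_u(v)^2dv=\frac{\int_0^\infty(t-u)^+\varphi(t)^2\,dt}{\int_0^\infty(t-u)^+D''(t)\,dt}.
$$

The function $\varphi^2/D''=(2+2t\bar\Phi/\varphi)^{-1}$ decreases, because $t\bar\Phi(t)/\varphi(t)=\int_0^\infty e^{-s-s^2/(2t^2)}ds$. Since $(t-u)^+/t$ increases in $t$, the displayed ratio is largest at $u=0$, where it equals $1/\pi$. By convexity, $\int vp(v)^2dv\leqslant1/\pi$. Cauchy–Schwarz now bounds the derivative of $\int p(u)F_k(ru)\,du$ with respect to $\log r$ by $\pi^{-1/2}\|F_k\|_*$. ∎

### A.2 Dynamics near a Boundary

We treat three processes on the line together. Their sample mean and variance are $m_n$ and $s_n^2$. The perturbation variance used to produce $X_n$ is $\sigma_n^2$.

- **Case A.** The signed distances in Theorem 1, with $\sigma_n^2=\theta s_{n-1}^2$ and boundary point $b=0$. These distances follow the one-dimensional procedure exactly.
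- **Case B.** The procedure of Theorem 2, with $\sigma_n^2=\theta s_{n-1}^2$. All assertions are made on the event $\{s_n\to0\}$.
- **Case C.** An auxiliary version of the procedure of Theorem 2(a). It accepts only moves between the two cells meeting at $b$, which is regarded as its only boundary point. It uses $\sigma_n^2=\min\{\theta s_{n-1}^2,n^{-\eta}\}$ for a fixed $\eta\in(0,1)$.

Set $\sigma_i=\sigma_{n_0+1}$ for $i\leqslant n_0$. In each case $(n-1)\sigma_n^2$ is nondecreasing, so

$$
r_{n,i}:=\sigma_i/\sigma_n\leqslant\sqrt{(n-1)/(i-1)}\qquad(1<i<n). \tag{2}
$$

Let $\mathcal G_n$ contain the index of the proposal that produces $X_n$ and the history before that proposal. Given also the anchor and the cell of $X_n$, the distance from $X_n$ to the near endpoint of that cell, divided by $\sigma_n$, has a possibly truncated overshoot density. It is therefore stochastically smaller than $|Z|$.

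In Case A this gives $\mathbb E\sum_{i\leqslant n}X_i^2=O(n^\theta)$. Hence, in all cases, $\sigma_n$ and $s_{n-1}$ eventually lie in $[e^{-n},e^n]$. All asymptotic statements below hold almost surely.

**Lemma 2.** *There is a boundary point $b$, random in Case B, such that for large $n$ the points within $2\sigma_n$ of $b$ have total weight at least $cn$ whenever $n-1$ points are stored. In Cases B and C, each fixed neighborhood of $b$ contains all but $o(n)$ of the first $n$ points. Producing $n$ points takes $O(n)$ proposals.*

*Proof.* Call a new point $X_i$ good if it is within $\sigma_i$ of a boundary point. Its conditional probability of being good exceeds $2/3$. Eventually, at least $n/4$ indices in $(n/2,n)$ are good. By (2), each such $X_i$ is within $2\sigma_j$ of a boundary point for $i<j\leqslant n$.

A proposal from a new point within two perturbation standard deviations of a boundary is accepted with probability at least some $c_0>0$. In Cases B and C, take $c_0=\mathbb P(2<Z<2+L/\sqrt\theta)$, where $L$ is the smallest cell length. By the martingale strong law, eventually at most $2n/c_0$ such proposals precede $X_n$. Thus at least $n/8$ of the good points have count at most $16/c_0$, and their total weight is at least $cn$. Every late proposal therefore has acceptance probability bounded below, which proves the last assertion.

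In Case B, all but $o(n)$ points are within $o(1)$ of $m_n$. The good points force $m_n$ to approach the finite set of boundary points. Since $m_{n+1}-m_n\to0$, it converges to one of them, and we discard the $o(n)$ good points near the others. In Case C, the cap on $\sigma_n$ and Borel–Cantelli give $X_n\to b$. ∎

Translate $b$ to zero. In Case B, we make the following construction for each boundary point and work on the event that it is the limit.

Let $a_{n,i}$ be the anchor probabilities at the proposal that produces $X_n$. For $v\geqslant0$, define

$$
\lambda_n=\sum_{i<n}a_{n,i}\bar\Phi\Big(\frac{|X_i|}{\sigma_n}\Big),\qquad
p_n^\pm(v)=\frac1{\lambda_n}\sum_{i<n:\ \mp X_i>0}a_{n,i}\,\varphi\Big(\frac{|X_i|}{\sigma_n}+v\Big).
$$

Let $P_n$ be the law with density $p_n^\pm(v)$ at $\pm v$. For $i\leqslant n_0$, let $P_i$ be standard normal. Then $p_n=p_n^++p_n^-$ is a mixture of overshoot densities, and Lemma 2 gives

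$$
a_{n,i}\leqslant C/n,\qquad \lambda_np_n(v)\geqslant c\,\varphi(2+v). \tag{3}
$$

In Case A, $P_n$ is the law of $X_n/\sigma_n$ given $\mathcal G_n$. In Cases B and C, the two laws differ by $o(1)$ in total variation. Indeed, acceptance coincides with a sign change unless the anchor is outside a fixed neighborhood of zero or the step exceeds a fixed length. Both events have probability $o(1)$, while $\lambda_n\geqslant c$.

The next lemma replaces the selection counts by weights that are monotone in the order of arrival.

**Lemma 3.** *There are probability vectors $(\rho_{n,i})_{i<n}$, nondecreasing in $i$ and eventually bounded by $C/n$, with the following property. If $f$ is bounded and is Lipschitz in $\log|x|$ on each open half-line, then*

$$
\sum_{i<n}a_{n,i}f(X_i/\tau)=\sum_{i<n}\rho_{n,i}\int f(\sigma_iv/\tau)\,P_i(dv)+o(1)
$$

*uniformly in $\tau\in[e^{-n},e^n]$. The same holds with both $a_{n,i}$ and $\rho_{n,i}$ replaced by $1/(n-1)$.*

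*Proof.* Give each point numbers $\ell_i(k)$, starting from $\ell_i(0)=1$ and $\ell_i(k)=0$ for $k\geqslant1$. Whenever the selected anchor has count $k$, and $L$ points have that count, update

$$
\ell_i(k+1)\leftarrow(1-1/L)\,\ell_i(k+1)+\ell_i(k)/L
$$

for all stored $i$. By induction, $\ell_i(k)\in[0,1]$ is nonincreasing in $i$, and $\sum_i\ell_i(k)$ is the number of points with count at least $k$.

Put $\Delta_k=w(k-1)-w(k)$ and $\bar w_i=1-\sum_{k\geqslant1}\Delta_k\ell_i(k)$. Then $\bar w_i\in[0,1]$ is nondecreasing in $i$, and $\sum_i\bar w_i=\sum_iw(k_i)$. Let $\rho_{n,i}$ be $\bar w_i$ divided by this sum, evaluated just before the proposal that produces $X_n$.

Fix $\tau$, and let $y_i=f(X_i/\tau)$ and $\bar y_i=\mathbb E[y_i\mid\mathcal G_i]$, with $\bar y_i=y_i$ for initial points. Consider

$$
T_k=\sum_i\big(\mathbf 1\{k_i\geqslant k\}\,y_i-\ell_i(k)\,\bar y_i\big).
$$

The process $T_0$ is a martingale in the number of stored points. Given that the anchor has count $k$, it is uniform among the $L$ points with that count. Thus $T_{k+1}$ changes only at these selections, according to

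$$
T_{k+1}\leftarrow(1-1/L)\,T_{k+1}+T_k/L+\xi,
$$

where the variables $\xi$ are bounded martingale differences. Let $M_k$ be their running sum, which has at most $n$ terms before $X_n$ is produced. The updated value of $T_{k+1}-M_k$ is a convex combination of the old values of $T_{k+1}-M_k$ and $T_k-M_k$. The running maxima therefore satisfy

$$
\max|T_{k+1}|\leqslant\max|T_k|+2\max|M_k| .
$$

By Azuma's inequality [2] and Borel–Cantelli, $T_k=O(n^{2/3})$ for each fixed $k$, uniformly over $\tau=e^{j/n}$ with $|j|\leqslant n^2$. Moreover, $|T_k|\leqslant Cn$ for all $k$, and $\sum_k\Delta_k\leqslant1$. Dominated convergence gives

$$
\sum_iw(k_i)y_i-\sum_i\bar w_i\bar y_i=T_0-\sum_{k\geqslant1}\Delta_kT_k=o(n).
$$

The Lipschitz condition extends this to all $\tau\in[e^{-n},e^n]$. Divide by the total weight and replace the conditional laws by $P_i$, at a cost of $o(1)$. The last assertion uses $T_0$ alone. ∎

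Apply Lemma 3 to $f(x)=\mathbf 1\{\mp x>0\}\varphi(|x|+v)$ for rational $v$, and use equicontinuity in $v$. We obtain

$$
\lambda_np_n^\pm(v)=\sum_{i<n}\rho_{n,i}\int_0^\infty p_i^\mp(u)\,\varphi(r_{n,i}u+v)\,du+o(1). \tag{4}
$$

The error is uniform in $v$ and is bounded by $\varphi(v)$.

Since $p_i\preceq2\varphi$, we have $\int p_i(u)\bar\Phi(ru)\,du\geqslant\pi^{-1}\arctan(1/r)$. Integrating (4), and using (2) and the monotonicity of $\rho_{n,i}$, gives

$$
\liminf_n\lambda_n\geqslant\frac1\pi\int_0^1\arctan\sqrt x\,dx=\frac12-\frac1\pi>0.18 . \tag{5}
$$

**Lemma 4.** *We have $m_n/s_n\to0$.*

*Proof.* Let $\chi_n=(p_n^+-p_n^-)/p_n$. By (3) and (4), uniformly for bounded $v$,

$$
\chi_n(v)=-\mathbf E\,\chi_I(U)+o(1), \tag{6}
$$

where $(I,U)$ is an auxiliary pair with density proportional to $\rho_{n,i}p_i(u)\varphi(r_{n,i}u+v)$. Here $I\to\infty$ in probability, and $U$ is stochastically smaller than $|Z|$.

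Set $\beta(R)=\limsup_n\sup_{v\leqslant R}|\chi_n(v)|$ and $\beta=\sup_R\beta(R)$. For $R,R'>1$, equation (6) implies

$$
\beta(R)\leqslant\beta-(\beta-\beta(1))\,\mathbb P(|Z|\leqslant1)+\mathbb P(|Z|>R').
$$

Letting $R,R'\to\infty$ gives $\beta(1)=\beta$. After changing signs if necessary, take a subsequence and points $v_n\leqslant1$ with $\chi_n(v_n)\to\beta$. The mean of $\beta+\chi_I(U)$ then tends to zero, and so does the mean of its negative part. Hence $\mathbf E|\beta+\chi_I(U)|\to0$.

Choose $\delta\in(0,1/2)$ so small that the indices $i\geqslant(1-\delta)n$ have total $\rho$-weight at most $1/2$. Monotonicity gives $\rho_{n,i}\geqslant1/(2n)$ for these indices, and (2) gives $r_{n,i}\leqslant2$. Let $x_i$ be the mean of $\chi_i$ under $p_i$ conditioned on $[0,1]$. It follows that

$$
\frac1n\sum_{(1-\delta)n\leqslant i<n}|x_i+\beta|\to0 .
$$

Choose $n'\in[(1-\delta/2)n,n)$ with $x_{n'}\to-\beta$. By continuity, $\chi_{n'}$ takes the value $x_{n'}$ on $[0,1]$. Repeating the argument at $n'$ shows that the average of $|x_i-\beta|$ over $[(1-\delta)n',n')$ tends to zero. The two ranges share at least $\delta n/2-1$ indices, so $\beta=0$. Thus $\int|p_n^+-p_n^-|\to0$.

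By Lemma 2, a positive fraction of the points lie within $2\sqrt\theta\,s_{n-1}$ of zero. Hence $|m_{n-1}|\leqslant Cs_{n-1}$, and the empirical second moment of $X_i/s_{n-1}$ is bounded. Apply the last assertion of Lemma 3 with $\tau=s_{n-1}$ and the odd function that clips $x$ to $[-R,R]$. This gives $\limsup|m_n|/s_n\leqslant C/R$ for every $R$. ∎

Let $\Gamma_n=\int_0^\infty v^2p_n(v)\,dv$. The next lemma bounds the feedback from a changing scale to the overshoot.

**Lemma 5.** *Suppose that $\gamma_j\geqslant0$ and*

$$
|\log(\sigma_n^2/\sigma_i^2)|\leqslant\sum_{i\leqslant j<n}\gamma_j/j+o(1)
$$

*as $i\to\infty$, uniformly in $n>i$. Then*

$$
\sum_{n\leqslant N}\frac{|\Gamma_n-G|}{n}\leqslant\frac13\sum_{j\leqslant N}\frac{\gamma_j}{j}+o(\log N).
$$

*Proof.* Integrating (4) against $F_{k-1}$ gives

$$
\lambda_n\int p_nF_{k-1}=\sum_{i<n}\rho_{n,i}\int p_i(u)F_k(r_{n,i}u)\,du+o(1). \tag{7}
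$$

Fix an integer $J$. Draw an auxiliary chain $n=i_0>i_1>\cdots>i_J$ with transition probabilities $\rho$, and stop it if it falls below $\sqrt n$. Let $\Omega_n$ be the event that it is not stopped.

Monotonicity of $\rho$ allows a coupling with independent uniform variables $W_k$ on $(0,1)$ such that $i_k\geqslant(i_{k-1}-1)W_k$. Thus $\mathbf P(\Omega_n)\to1$. For large $n$, on $\Omega_n$,

$$
\log(n/i_k)\leqslant S_k:=-\sum_{l\leqslant k}\log(0.99\,W_l),\qquad \mathbf ES_k\leqslant1.011\,k .
$$

Iterate (7) $J$ times, using (5) and Lemma 1. The functions $F_k$ are bounded for $k\geqslant1$, so the complement of $\Omega_n$ contributes $o(1)$. Also, $p_i\leqslant\varphi/\lambda_i$ is bounded in $L^2$. We obtain

$$
|\Gamma_n-G|\leqslant\sum_{k=1}^JB_k\,\mathbf E\Big[\Big|\log\frac{\sigma_{i_k}}{\sigma_{i_{k-1}}}\Big|;\Omega_n\Big]+C(0.24)^J+o(1),
$$

where $C$ does not depend on $J$, $B_1=0.34$, and $B_k=(0.24)^{k-1}$ for $2\leqslant k\leqslant J$. These choices are valid because

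$$
\frac{0.107}{0.18\sqrt\pi}<0.34,\qquad \frac{0.23\cdot0.059}{0.18^2\sqrt\pi}<0.24,\qquad \frac{0.043}{0.18}<0.24 .
$$

Put $B_{J+1}=0$. For $j<n$, summation by parts gives

$$
\sum_kB_k\mathbf 1\{i_k\leqslant j<i_{k-1}\}=\sum_k(B_k-B_{k+1})\mathbf 1\{i_k\leqslant j\},
$$

and the coefficients on the right are nonnegative. Summing over large $n>j$,

$$
\sum_n\frac1n\,\mathbf P(i_k\leqslant j,\ \Omega_n)\leqslant\mathbf E\sum_{j<n\leqslant je^{S_k}}\frac1n\leqslant1.011\,k .
$$

The total coefficient of $\gamma_j/j$ is therefore at most

$$
\frac{1.011}{2}\sum_kB_k\leqslant\frac{1.011}{2}\Big(0.34+\frac{0.24}{0.76}\Big)<\frac13 .
$$

The remainder is $(C(0.24)^J+o(1))\log N$, and $J$ is arbitrary. ∎

### A.3 Proof of Theorem 1

We continue with all three cases, since the resulting bound also proves Theorem 2.

*Variance recursion.* The sample variance satisfies

$$
\frac{s_n^2}{s_{n-1}^2}=\Big(1-\frac1n\Big)\Big(1+\frac{(X_n-m_{n-1})^2}{n\,s_{n-1}^2}\Big). \tag{8}
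$$

On an enlarged probability space, let $V_n$ have conditional law $P_n$ and be maximally coupled to $X_n/\sigma_n$. Put $\theta_n=\sigma_n^2/s_{n-1}^2\leqslant\theta$ and

$$
g_n=n\log(s_n^2/s_{n-1}^2)-\theta_n(V_n^2-\Gamma_n).
$$

The martingale $\sum\theta_n(V_n^2-\Gamma_n)/n$ is bounded in $L^2$ and converges. Hence, uniformly in $n>i$ as $i\to\infty$,

$$
\log(s_n^2/s_i^2)=\sum_{i<j\leqslant n}g_j/j+o(1). \tag{9}
$$

Lemma 5 therefore applies with $\gamma_j=|g_j|+\eta$, where we set $\eta=0$ in Cases A and B.

We claim that there are $\varepsilon_n\geqslant0$ with $\sum_{n\leqslant N}\varepsilon_n/n=o(\log N)$ such that

$$
g_n\leqslant\theta\Gamma_n-1+\varepsilon_n\ \ \text{(Cases A, C)},\qquad
g_n\geqslant\theta\Gamma_n-1-\varepsilon_n\ \ \text{(Cases A, B)}. \tag{10}
$$

When $V_n=X_n/\sigma_n$, equation (8) and Lemma 4 give $g_n=\theta_n\Gamma_n-1+o(1)(1+V_n^4)$. This error is of the required size, since $\sum_{n\leqslant N}(1+V_n^4)/n=O(\log N)$.

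When the coupling fails, the error in the required direction is at most $C(1+V_n^2)$ in Case B, because the last factor in (8) is at least one. It is at most $C(1+X_n^2/\sigma_n^2)$ in Case C. Both bounds have bounded conditional second moments, and the conditional probability of failure tends to zero. Cauchy–Schwarz and martingale convergence complete the proof of (10).

*Sign of the drift.* Consider Cases A and C if $\theta<\theta^*$, and Cases A and B if $\theta>\theta^*$. Put $\theta'=\min\{\theta,1.4\}$ and $z=\theta'/3<1/2$. Let $\varsigma$ be the sign of $\theta'G-1$, and let $e_n=\theta'|\Gamma_n-G|+\varepsilon_n$. By (10),

$$
\varsigma g_n\geqslant|\theta'G-1|-e_n,\qquad\text{and hence}\qquad |g_n|\leqslant\varsigma g_n+2e_n .
$$

Write $S=\varsigma\sum_{n\leqslant N}g_n/n$ and $E=\sum_{n\leqslant N}e_n/n$, with both sums starting at $n_0+1$. These inequalities and Lemma 5 give

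$$
S\geqslant|\theta'G-1|\log N-E-O(1),\qquad E\leqslant z\,(S+2E+\eta\log N)+o(\log N).
$$

Eliminating $E$ and using (9), we obtain

$$
\liminf_{N\to\infty}\frac{\varsigma\log s_N^2}{\log N}\geqslant\frac{|\theta'G-1|(1-2z)-z\eta}{1-z}\geqslant|\kappa(\theta')|-\eta . \tag{11}
$$

Case A gives both exponent bounds in Theorem 1. If $\theta<\theta^*$, then $\sigma_n$ decays polynomially. Since $|X_n|/\sigma_n$ is conditionally dominated by $|Z|$, Borel–Cantelli gives $X_n\to0$. ∎

### A.4 Proof of Theorem 2

**Lemma 6.** *Let $\mathcal X$ be bounded. Consider an auxiliary procedure with the same initial vectors and anchor rule, which uses nondegenerate Gaussian perturbations determined by the stored points and accepts on a fixed subset of $\mathcal A$. Suppose that, almost surely, its covariance and its acceptance decision agree with the original rules at all but finitely many proposals. Then every almost sure property of its stored sequence holds with positive probability for the original procedure.*

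*Proof.* For each proposal, record the anchor and either the accepted point or the fact of rejection. For some deterministic $t$, there is positive probability of no disagreement after proposal $t$. Hence the conditional probability of that event is positive on a set of records of length $t$ that has positive auxiliary probability.

The auxiliary law of these records is absolutely continuous with respect to the original law. Indeed, the proposal laws are equivalent, the auxiliary accepted pairs belong to $\mathcal A$, and rejection always has positive probability. Starting from such a record, couple the two procedures until their first disagreement. ∎

*Part (a).* Use Case C with $\eta<|\kappa(\theta)|/3$. By (11), $s_n^2\leqslant n^{-2\eta}$ eventually, so the cap on $\sigma_n$ is eventually inactive. By Lemma 2 and Borel–Cantelli, the lengths of all proposed steps tend to zero.

Since $X_n\to b$, the stored points remain at a positive distance from the other boundary points of the decoder. Thus only finitely many proposals are treated differently by the two acceptance rules. Lemma 6 proves (a).

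*Part (b).* In Case B, inequality (11) contradicts $s_n\to0$. Hence $\limsup s_n>0$ almost surely.

Fix $\delta>0$ and an open interval $O$ inside a cell. Suppose that $s_n\geqslant\delta$ and $n$ is large. During the next $n$ proposals, at most $2n$ points are stored and the sample variance lies in $[\delta^2/2,1]$. A point with count zero is selected with probability at least $1/(2n)$ at each proposal. With probability bounded below, it is therefore selected within $\lfloor n/m\rfloor$ proposals and produces a point in a prescribed subinterval of a neighboring cell.

Starting from $X_n$, at most $m$ such moves reach $O$. The conditional probability of visiting $O$ is thus at least a constant depending on $\delta$ and $O$ but not on $n$. By Lévy's zero–one law, $O$ is visited almost surely on the event that $s_n\geqslant\delta$ infinitely often. Taking countably many $\delta$ and $O$ proves (b). ∎

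### A.5 Proof of Theorem 3

We construct a band that contracts the first coordinate for every anchor and every covariance matrix. The first step restricts the ratio of the distances to the boundary before and after a move.

**Lemma 7.** *There are an open set $E=-E\subseteq\mathbb R$ containing zero, and constants $\alpha\in(0,1/3)$ and $\kappa_0<1$, with the following properties. Let $\mu_u$ be Lebesgue measure on $\{v>0:\log(v/u)\in E\}$. For all $u,\sigma,z>0$ and $0<t\leqslant1$,*

$$
\frac{\int v^2\varphi((u+v)/\sigma)\,\mu_u(dv)}{\int\varphi((u+v)/\sigma)\,\mu_u(dv)}\leqslant\kappa_0\sigma^2,\qquad
c\,t^{1+\alpha}\leqslant\frac{\mu_u(0,tz)}{\mu_u(0,z)}\leqslant C\,t^{1-\alpha}.
$$

*Proof.* By scaling, take $\sigma=1$. Let $a(t)=\min\{t,1/t\}^\alpha$, and let $V$ have density $f$ proportional to $a(v/u)\varphi(u+v)$. Integrating $(vf)'$ gives

$$
\mathbb EV^2\leqslant\mathbb E[V(u+V)]=1-\alpha+2\alpha\,\mathbb P(V<u).
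$$

For $u\leqslant1$, we have $\mathbb P(V<u)\leqslant Cu^{2/3}$ uniformly in $\alpha<1/3$. Choose $u_0\leqslant1$ so that this is at most $1/4$ for $u\leqslant u_0$. Then $\mathbb EV^2\leqslant1-\alpha/2$ on that range.

For $u\geqslant u_0$, the variable $V$ is dominated by the law proportional to $v^\alpha\varphi(u_0+v)$. As $\alpha\to0$, the second moment of that law tends to $\int v^2q_{u_0}(v)\,dv<1$. Fixing a small $\alpha$ gives $\sup_u\mathbb EV^2<1$.

For $\delta>0$, let $E$ be the union over $k\in\mathbb Z$ of the open intervals with center $k\delta$ and length $\delta e^{-\alpha|k|\delta}$. For $j\in\{0,2\}$ and nonincreasing $Q\geqslant0$, the integrals

$$
\int v^jQ(v)\,\mu_u(dv)\qquad\text{and}\qquad\int v^jQ(v)\,a(v/u)\,dv
$$

agree within a factor $e^{7\delta}$. To verify this, use the variable $\log(v/u)$. On each interval of length $\delta$ centered at $k\delta$, all values of $Q$ lie between $Q(ve^\delta)$ and $Q(ve^{-\delta})$, for every $v$ in that interval. Sum the resulting bounds and shift the variable by $\delta$.

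A small $\delta$ now gives the first assertion. The second follows by taking $Q$ to be an indicator and using $t^\alpha a(s)\leqslant a(ts)\leqslant t^{-\alpha}a(s)$. ∎

*Construction of the band.* Write $x=(u,y)$ with $y\in[-1,1]^{d-1}$. Let $\psi(t)=t/(1-|t|)$, and choose $\eta>0$ so that $\Lambda=e^{4\eta(d-1)}$ satisfies $\Lambda\kappa_0<1$. For interior $y$, define

$$
R(y)=\{y'\in(-1,1)^{d-1}:|\psi(y_j')-\psi(y_j)|<\eta\ \text{for all }j\}.
$$

Let $\mathcal A_0$ consist of the pairs with $uu'<0$, $\log|u'/u|\in E$, $y$ interior, and $y'\in R(y)$. Set

$$
\mathcal A=\mathcal A_0\cup\{|u-u'|>1/2\}.
$$

This set is symmetric and relatively open in $\mathcal X^2$. It avoids the diagonal and has nonempty shells. For large $C$, the function

$$
F(x,x')=1-\operatorname{dist}\big((x,x'),\mathcal X^2\setminus\mathcal A\big)/C
$$

has the stated regularity and satisfies $\mathcal A=\{0<F<1\}$. We analyze the auxiliary procedure that accepts only on $\mathcal A_0$.

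*Contraction.* Fix a covariance $\Sigma$, put $\sigma^2=\Sigma_{11}$, and take an anchor $(u,y)$ with $u>0$. The case $u<0$ is symmetric. Let $\omega(t)$ be the probability that $y'\in R(y)$, given that the first coordinate of the step is $-t$. When $d=1$, set $\omega=1$. By Prékopa's theorem that marginals of log-concave functions are log-concave [12], $\omega$ is log-concave.

The logarithm of $(\psi^{-1})'$ is $2$-Lipschitz. Hence there is a centered box $S$ with

$$
e^{-2\eta}S\subseteq R(y)-y\subseteq e^{2\eta}S .
$$

By Anderson's inequality [1], translating a centered Gaussian cannot increase the probability of a centered box. Dilating the box by $e^{4\eta}$ increases its centered Gaussian probability by at most $\Lambda$. Thus $\omega(t)\leqslant\Lambda\omega(0)$. For $0\leqslant t\leqslant t'$, log-concavity then gives

$$
\omega(t)\geqslant\min\{\omega(0),\omega(t')\}\geqslant\omega(t')/\Lambda .
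$$

So $\omega$ is within a factor $\Lambda$ of the nonincreasing function $\sup_{t'\geqslant t}\omega(t')$.

Given acceptance, $v=|u'|$ has density with respect to $\mu_u$ proportional to

$$
Q(v)=\varphi((u+v)/\sigma)\,\omega(u+v)\,\mathbf 1\{v\leqslant1\}. \tag{12}
$$

A nonincreasing factor can only lower the second moment, so Lemma 7 gives $\mathbb Ev^2\leqslant\Lambda\kappa_0\sigma^2$.

Let $u_i$ be the first coordinate of $X_i$, and let $D_n=\sum_{i\leqslant n}u_i^2$. Since $(\Sigma_n)_{11}\leqslant D_n/n$, the conditional mean of $D_{n+1}$ is at most $(1+\Lambda\kappa_0/n)D_n$. Supermartingale convergence gives

$$
(\Sigma_n)_{11}=O(n^{\Lambda\kappa_0-1})\quad\text{almost surely}. \tag{13}
$$

*Number of proposals.* Let $n$ run through the powers of two. While at most $2n$ points are stored, the eigenvalues of the covariance lie in $[c/n,C]$. In particular, $\log Q$ in (12) is $Cn$-Lipschitz on $(0,1)$. Also, $Q$ is within a factor $\Lambda$ of a nonincreasing function. Lemma 7 therefore gives, for each point accepted in this period, the conditional bounds

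$$
\mathbb P(v<n^{-1/2})\geqslant c\,n^{-(1+\alpha)/2},\qquad
\mathbb P(v\leqslant n^{-2})\leqslant C\,\frac{\mu_u(0,n^{-2})}{\mu_u(0,n^{-1})}\leqslant C\,n^{-(1-\alpha)} .
$$

Since $\alpha<1/3$, the difference is at least $cn^{-2/3}$ for large $n$. By Borel–Cantelli, eventually some index $i\in(n/2,n]$ satisfies $n^{-2}<|u_i|<n^{-1/2}$. Take the first such index.

Each accepted move changes $\psi(y_j)$ by less than $\eta$, so the window $R(y)$ of $X_i$ contains a cube of side $cn^{-2}$ centered at $y$. The admissible steps from $X_i$ of length $O(n^{-1/2})$ therefore have volume at least $cn^{-2d}$. The Gaussian density on these steps is bounded below. Each selection of $X_i$ before $X_{2n}$ is produced thus succeeds with probability at least $cn^{-2d}$. If $T$ counts these selections, with $T=0$ when no such $i$ exists, then $\mathbb ET\leqslant Cn^{2d+1}$.

Consider another point $X_j$ during the same period. It is selected at most $T$ times while $k_j<k_i$, because these selections occur at distinct counts below $T$. While $k_j\geqslant k_i$, it is no more likely to be selected than $X_i$, so the expected number of those selections is at most $\mathbb ET$. The period therefore has expected length $O(n^{2d+2})$. By Markov's inequality and Borel–Cantelli, the number of proposals needed to store $n$ points is almost surely bounded by a polynomial in $n$.

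*Transfer to the original procedure.* This polynomial bound, equation (13), and Gaussian tails show that the first coordinates of all proposed steps tend to zero. Only finitely many proposals satisfy $|u-u'|>1/2$, so Lemma 6 applies. Every auxiliary acceptance crosses $\{u=0\}$, and hence $u_n\to0$ almost surely for the auxiliary procedure. The same holds with positive probability for the original procedure. ∎
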